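# Dynamic Orthogonal Matching Pursuit with a Small Selection Parameter: A Sharp Gaussian Threshold for Uniform Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each iteration, dynamic orthogonal matching pursuit (DOMP) selects those of the $k$ largest gradient entries that reach a fraction $\gamma$ of the largest one. Its known error bound asks less of the restricted isometry constant when $\gamma$ is small. We show that a small $\gamma$ nevertheless increases the number of measurements needed, and we determine by how much. Consider exact reconstruction of all $k$-sparse vectors in $\mathbb R^n$ from $m\le n$ noiseless Gaussian measurements, with no limit on the iterations. Let $k\to\infty$ with $n\ge k^3$ and $\ln n=o(k)$. If $\gamma\sqrt{\ln n}\to0$, then DOMP passes sharply from failure to success at
$$m^*=\min_{s=1,2,\dots}\left\{\frac{k^2}{s}+\frac{(s-1)\ln(n/k)}{\gamma^2}\right\}.$$
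The usual $O(k\ln n)$ measurements suffice if and only if $\gamma$ is at least of order $1/\sqrt{\ln n}$. We also prove that, for every $\gamma$ and almost every matrix with $n\ge30km$, the hypotheses of the known error bound cannot hold throughout the reconstruction of all $k$-sparse vectors unless $m\ge k^{3/2}/(28\sqrt{\ln n})$.

## I. Introduction

Sparse data reconstruction seeks a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from measurements $y=Ax$, where $A$ is an $m\times n$ matrix. Orthogonal matching pursuit (OMP) builds the support one index at a time. Zhao and Luo [1] accelerated it by selecting a variable number of indices, controlled by a parameter $\gamma$. This paper studies how many measurements their algorithm needs to reconstruct every $k$-sparse vector, as a function of $\gamma$.

### A. Notation

The columns of $A$ are $a_1,\dots,a_n$, and $A_T$ is the submatrix indexed by $T$. The orthogonal projection onto the span of $A_T$ is $P_T$, and $P_T^\perp=I-P_T$. The vector $x_T$ equals $x$ on $T$ and zero elsewhere. The norm $\|\cdot\|$ is Euclidean. The set $L_k(r)$ indexes the $k$ entries of $r$ of largest magnitude, with ties resolved by index. We put $\ell=\ln(n/k)$, so that $\ln n\le 3\ell/2$ when $n\ge k^3$.

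The constant $\delta_q$ is the least $\delta$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $q$-sparse $z$. Bounds on $\delta_q$ are called restricted isometry (RIP) conditions.

A *Gaussian matrix* has independent $N(0,1/m)$ entries. For fixed $\delta>0$ it satisfies $\delta_q\le\delta$ with probability tending to one as $n\to\infty$, provided $m\ge C(\delta)q\ln n$ [13, Ch. 9]. We also use the following bounds [13], [14]. If $g\in\mathbb R^d$ and $G\in\mathbb R^{d\times s}$, $d\ge s$, have independent standard normal entries, then for $u\ge0$ each of the events
$$|g_1|\ge u,\qquad \|g\|\ge\sqrt d+u,\qquad \sigma_{\min}(G)\le\sqrt d-\sqrt s-u \tag{1}$$
has probability at most $e^{-u^2/2}$.

### B. The DOMP algorithm

**DOMP Algorithm [1].** Fix $\gamma\in(0,1]$.

- **S1.** Set $T_0=\emptyset$ and $x^{(0)}=0$.
- **S2.** Let $h_p=y-Ax^{(p)}$ and $r_p=A^Th_p$. Stop if $r_p=0$. Otherwise put
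$$\Theta_p=\{i\in L_k(r_p):\ |(r_p)_i|\ge\gamma\|r_p\|_\infty\},\qquad T_{p+1}=T_p\cup\Theta_p .$$
Let $x^{(p+1)}$ minimize $\|y-Az\|$ over vectors $z$ supported in $T_{p+1}$, and repeat.

We have $h_p=P_{T_p}^\perp Ax$, and $r_p$ vanishes on $T_p$. The set $\Theta_p$ is nonempty, is disjoint from $T_p$, and indexes the $|\Theta_p|$ largest magnitudes in $r_p$. Since $\|h_p\|^2=\langle x,r_p\rangle$, the algorithm stops exactly when $h_p=0$.

We say that DOMP *reconstructs* $x$ if $x$ is the unique least-squares solution at some iteration. A selected index outside the support of $x$ is called *wrong*.

### C. Existing results

The main theorem of [1] assumes that, for an integer $c>2$,
$$\delta_{ck}<\Big(1+\big(1+\sqrt{1+k\gamma^2}\big)^2\Big)^{-1/2}. \tag{2}$$
It gives a geometrically decreasing error bound for as long as
$$|T_p|\le(c-2)k. \tag{3}$$
For $\gamma\le k^{-1/2}$, the right side of (2) is bounded below by an absolute constant. Zhao and Luo note the weakening of (2) as a theoretical benefit of small $\gamma$, although their experiments favor large $\gamma$. They do not determine when (3) lasts until $x$ is found.

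Without the restriction to $L_k(r_p)$, DOMP is the stagewise weak OMP of Blumensath and Davies [2]. For that method, Hernández and Vera [3] proved reconstruction when $\gamma>\sqrt k\,\delta_{k+1}/(1-\delta_k)$. Zhang [4] showed that OMP succeeds under a constant RIP bound of order $O(k)$. This was extended in [5], [6] to weak OMP, which selects one index per iteration.

The formal limit $\gamma=0$ of DOMP is generalized OMP with $k$ indices per iteration [7], [8]. Xu's theorem [7] shows that $O(k^2+k\ln n)$ Gaussian measurements suffice for it. Xu also observed numerically that rapidly decaying data make it slow.

For a single fixed vector and OMP, $O(k\ln n)$ Gaussian measurements suffice [9], and Fletcher and Rangan [10] obtained the constant $2$. Rauhut [11] showed that guarantees of this kind for $k$-step OMP with random Fourier samples are not uniform in $x$. We know of no earlier matching bounds on the number of measurements as a function of $\gamma$.

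### D. Contribution of the paper

Define
$$m^*=\min_{s=1,2,\dots}\left\{\frac{k^2}{s}+\frac{(s-1)\ell}{\gamma^2}\right\}. \tag{4}$$
Let the measurements be Gaussian and noiseless, with $k\to\infty$, $n\ge k^3$, $\ln n=o(k)$ and $m\le n$. We prove that $m^*$ is the sharp threshold for reconstructing all $k$-sparse vectors whenever $\gamma\sqrt{\ln n}\to0$. If also $\gamma k/\sqrt{\ln n}\to\infty$, then
$$m^*\sim \frac{2k\sqrt{\ln(n/k)}}{\gamma}.$$
At $\gamma=k^{-1/2}$, where (2) becomes a constant, DOMP therefore needs about $2k^{3/2}\sqrt\ell$ measurements. In particular, condition (3) cannot be removed from the theorem of [1].

A second result concerns almost every matrix with $n\ge30km$. Whatever $\gamma$ and $c$ are, (2) and (3) cannot cover the reconstruction of all $k$-sparse vectors with fewer than $k^{3/2}/(28\sqrt{\ln n})$ rows.

The lower bounds use data spread over many scales, each of which makes DOMP select $k$ indices. The matching upper bound is harder. Near the threshold DOMP can select almost $m$ indices, far more than the order at which a Gaussian matrix has a small RIP constant. We replace the RIP by a count of the possible runs of the algorithm.

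Section II constructs the multiscale data. Section III introduces a simulated counterpart of DOMP, used to count runs. Section IV states and proves the measurement bounds.

## II. Multiscale data

Call $A$ *generic* if it has the following two properties.

- Any $m$ of its columns are linearly independent.
- If $|T|<m$ and $z\in\{0,\pm1\}^n$ is not supported in $T$, then the entries of $A^TP_T^\perp Az$ outside $T$ are nonzero, and no ratio of the magnitudes of two of them equals $1$ or $\gamma$.

Almost every matrix is generic. Indeed, the second property excludes the zeros of finitely many rational functions of $A$. To see that none vanishes identically, take the columns in $T$ orthonormal and put $a_j=\lambda_ja$ for $j\notin T$, where $a$ is a unit vector orthogonal to them. The $j$th entry is then $\lambda_j\sum_{i\notin T}\lambda_iz_i$, with the $\lambda_j$ arbitrary.

For $|T|<m$, a *block for $T$* is a nonzero vector $z\in\{0,\pm1\}^n$ that vanishes on $T$. Run DOMP on $Az$, starting from the index set $T$ and its least-squares fit. Let $\Phi(T,z)$ be the index set at which it stops. If $A$ is generic, then $\Phi(T,z)$ contains the support of $z$ or has at least $m$ elements.

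**Lemma II.1.** *Let $A$ be generic and $T^0=\emptyset$. For $l=1,\dots,N$, suppose that $|T^{l-1}|<m$, that $z^l$ is a block for $T^{l-1}$, and that $T^l=\Phi(T^{l-1},z^l)$. Fix $v\in\mathbb R^n$. For all sufficiently small $\omega>0$, DOMP applied to*
$$x=\sum_{l=1}^N\omega^lz^l+\omega^{N+1}v$$
*reaches the index set $T^N$, and its residual is nonzero at all earlier iterations.*

*Proof.* Let $T\ne T^l$ be an index set visited in the run that defines $T^l$. The blocks $z^1,\dots,z^{l-1}$ are supported in $T$, so
$$\omega^{-l}A^TP_T^\perp Ax=A^TP_T^\perp Az^l+O(\omega).$$
Both gradients vanish on $T$. By genericity, a sufficiently small perturbation outside $T$ leaves the gradient nonzero and does not change the selected set. Only finitely many sets $T$ occur, so the claim follows by induction. $\square$

## III. Simulated counterpart

Throughout this section $A$ is Gaussian. Fix $\varepsilon\in(0,1/10)$ and put
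$$\rho=\frac{\varepsilon^{3/2}}{48},\qquad M=\Big\lceil2+\frac4\varepsilon\ln\frac4{\varepsilon\rho^2}\Big\rceil,\qquad \eta=n^{-5}.$$
Assume $n\ge k^3$ and $Kk\ln n\le m\le n$, where $K$ and $k$ are sufficiently large in terms of $\varepsilon$. Let $\mathcal E$ be the event that $A$ is generic and $\delta_{(M+1)k}\le\varepsilon$. Its probability tends to one. On $\mathcal E$, we have $\|Au\|\le2\|u\|$ for every $(M+1)k$-sparse $u$.

Consider a run of DOMP on a nonzero $k$-sparse $x$ with support $S$. Write
$$U_p=S\setminus T_p,\qquad t_p=|T_p|,\qquad \kappa_p=1-t_p/m-\varepsilon.$$
Iteration $p$ is *active* if $U_p\neq\emptyset$ and $t_p\le(1-2\varepsilon)m$. In that case $\kappa_p\ge\varepsilon$. It is *regular* if it is active and
$$\|h_p\|^2\ge\kappa_p\|x_{U_p}\|^2. \tag{5}$$
For a regular iteration, put
$$s_p=|\Theta_p\cap S|,\qquad w_p=|\Theta_p\setminus S|,\qquad \theta_p=\min_{j\in\Theta_p}\frac{|(r_p)_j|}{\|h_p\|}.$$
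It is *exceptional* if $w_p\ge1$ and $m\theta_p^2>2(1+\varepsilon)\ln(en/w_p)$, and *ordinary* otherwise. Finally, define
$$f(t)=\Big\lceil\frac{(1-4\varepsilon)\gamma^2t}{2\ell}\Big\rceil\quad(t>0),\qquad f(t)=0\quad(t\le0).$$

Part (i) of the first lemma is a form of the usual greedy descent estimate [4], [7]. Part (ii) charges wrong indices to correct ones.

**Lemma III.1.** *On $\mathcal E$, let $p$ be regular.*

*(i) We have $\|h_{p+1}\|^2\le\exp\big(-\varepsilon|\Theta_p|/(4k)\big)\|h_p\|^2$.*

*(ii) If $p$ is ordinary, then $s_p\ge1$ and $s_p\ge(w_p/k)\,f\big((1-\varepsilon)m-t_p\big)$.*

*Proof.* From $\|h_p\|^2=\langle x_{U_p},r_p\rangle$ and (5), we obtain
$$\|(r_p)_{U_p}\|\ge\sqrt{\kappa_p}\,\|h_p\|. \tag{6}$$
Since $\Theta_p$ indexes the largest entries and $|U_p|\le k$,
$$\|h_p\|^2-\|h_{p+1}\|^2\ge\|P_{\Theta_p}h_p\|^2\ge\tfrac14\|(r_p)_{\Theta_p}\|^2\ge\frac{|\Theta_p|}{4k}\|(r_p)_{U_p}\|^2.$$
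Together with (6), this proves (i).

Part (ii) is clear if $w_p=0$, so let $w_p\ge1$. Selected entries of $r_p$ have magnitude at most $\theta_p\|h_p\|/\gamma$, and all others have magnitude at most $\theta_p\|h_p\|$. Thus (6) gives
$$\theta_p\big(\sqrt{s_p}/\gamma+\sqrt k\big)\ge\sqrt{\kappa_p}.$$
As $p$ is ordinary and $K$ is large, $k\theta_p^2\le\varepsilon^3\le\varepsilon^2\kappa_p$. Hence
$$s_p\ge\frac{(1-\varepsilon)^2\gamma^2\kappa_p}{\theta_p^2}\ge\frac{(1-3\varepsilon)\gamma^2\kappa_pm}{2\ln(en/w_p)}>0.$$
If $w_p\ge k/2$, then $\ln(en/w_p)\le\ell+2$. Since $\ell$ is large and $s_p$ is an integer, $s_p\ge f(\kappa_pm)$. If $w_p<k/2$, then $\ln(en/w_p)\le2\ell$, and likewise $2s_p\ge f(\kappa_pm)$. Each case gives (ii). $\square$

We next discretize the data in a way that is accurate at every scale. A *pattern* consists of a list $S=(i_1,\dots,i_a)$ of distinct indices with $1\le a\le k$, signs $\xi_1,\dots,\xi_a$, and numbers $\pi_1,\dots,\pi_{a-1}\in\eta\mathbb Z\cap[0,1]$. For a nonempty $V\subseteq S$ with first element $i_u$, define a vector $z(V)$ supported in $V$ by
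$$z(V)_{i_v}=\xi_v\pi_u\cdots\pi_{v-1}\qquad(i_v\in V).$$
An empty product equals one. Directly from the definition,
$$z(V')_V\text{ is a multiple of }z(V)\quad\text{whenever }V\subseteq V'. \tag{7}$$

The pattern *of $x$* lists its support by decreasing magnitude, records the signs, and rounds the consecutive ratios $|x_{i_{v+1}}/x_{i_v}|$ down to $\eta\mathbb Z$. Rounding changes each product by at most $k\eta$. Therefore, for every nonempty $V\subseteq S$,
$$\big\|z(V)-x_V/\|x_V\|_\infty\big\|\le k^{3/2}\eta. \tag{8}$$

A *plan* of length $b\in\{0,\dots,m\}$ consists of the following data. All entry times lie in $\{0,\dots,b-1,\infty\}$.

1. A pattern with index set $S$, and an entry time $\tau(i)$ for each $i\in S$. The set $V=\{i\in S:\tau(i)=\infty\}$ must be nonempty.
2. A set $O\subseteq\{0,\dots,b-1\}$ with $|O|\le k$, and a threshold $\lambda_q\in\eta\mathbb Z\cap[0,2]$ for each $q\in O$.
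3. For each $q\in\{0,\dots,b-1\}\setminus O$, a nonempty set $X_q$ of at most $k$ indices with entry time $q$.
4. A set $B$ of indices. Each $j\in B$ has an entry time $\tau(j)$ and a test time $\sigma(j)\in O$, with $\sigma(j)\le\tau(j)$.
5. A set $J$ of at most $Mk$ indices with entry time $\infty$.

The sets $S$, $X_q$, $B$, $J$ are pairwise disjoint. All remaining indices are *free*.

**Simulated counterpart of DOMP.** Given a plan, set $\widehat T_0=\emptyset$. For $q=0,\dots,b-1$, perform these steps.

- Let $\widehat h_q$ be the normalization of $P_{\widehat T_q}^\perp A\,z(\{i\in S:\tau(i)\ge q\})$. Use a fixed unit vector if this vector is zero.
- Form $\widehat T_{q+1}$ by adding the indices with entry time $q$. If $q\in O$, also add every free $j$ with $|\langle a_j,\widehat h_q\rangle|\ge\lambda_q$.

The plan is *valid* if it passes the tests
$$\big||\langle a_j,\widehat h_{\sigma(j)}\rangle|-\lambda_{\sigma(j)}\big|\le n\eta\qquad(j\in B), \tag{9}$$
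$$m\langle a_j,\widehat h_q\rangle^2\ge(2+\varepsilon)\ln(en/|X_q|)\qquad(j\in X_q). \tag{10}$$
A valid plan is *bad* if at least one of the following holds.

- **(B1)** $\sum_q|X_q|\ge\varepsilon m$.
- **(B2)** $|\widehat T_b|\le(1-2\varepsilon)m$, and some $u\perp z(V)$ supported in $V\cup J$ satisfies
$$\operatorname{dist}\big(Au,\ \operatorname{span}(A_{\widehat T_b},Az(V))\big)<\Big(\sqrt{1-|\widehat T_b|/m}-\varepsilon/4\Big)\|u\|.$$

The set $B$ records near ties, which rounding might decide incorrectly. Prescribing an entry time makes a column independent of the simulation until it enters. This develops the idea, used in [9], of comparing a greedy run with one that does not see the column being tested.

**Lemma III.2.** *With probability tending to one, no plan is bad.*

*Proof.* Fix a plan. Condition on the columns outside $B\cup\bigcup_qX_q$, and reveal the remaining columns in order of entry time. Among these columns, $\widehat h_q$ depends only on those with entry time less than $q$. Thus, when $a_j$ is revealed, the unit vector in its test is already determined. The tested inner product is then conditionally $N(0,1/m)$.

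Each test (9) passes with conditional probability at most $2n\eta\sqrt m\le n^{-3}$. Applying (1) to (10), we obtain
$$\Pr(\text{valid})\le n^{-3|B|}\prod_{q\notin O}\Big(\frac{|X_q|}{en}\Big)^{(1+\varepsilon/2)|X_q|}. \tag{11}$$

By (7), the simulation and its tests depend only on $Az(V)$ and the columns outside $V\cup J$. These are independent of the restriction of $A$ to the subspace
$$\{u:\ \operatorname{supp}u\subseteq V\cup J,\ u\perp z(V)\},$$
whose dimension is at most $(M+1)k$. Projecting out the span in (B2) leaves a Gaussian matrix with at least $m-|\widehat T_b|-1$ rows. Since $1+\sqrt{(M+1)k}\le\varepsilon\sqrt m/8$, (1) shows that (B2) has conditional probability at most $e^{-\varepsilon^2m/128}$.

We now sum over plans. The choices of $B$ and its times, weighted as in (11), contribute at most
$$\big(1+(m+1)k\,n^{-3}\big)^n\le e.$$
For each $q\notin O$, the choices of $X_q$ contribute at most one, even with an extra weight $2^{|X_q|}$, because
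$$\sum_{w=1}^k2^w\binom nw\Big(\frac w{en}\Big)^{(1+\varepsilon/2)w}\le\sum_{w\ge1}\big(2e^{-\varepsilon\ell/2}\big)^w\le1.$$
Plans satisfying (B1) therefore gain a factor $2^{-\varepsilon m}$.

The length and the data in items 1, 2 and 5 can be chosen in at most $n^{Ck}$ ways, where $C$ depends only on $\varepsilon$. The probability that a bad plan exists is thus at most
$$e\,n^{Ck}\big(2^{-\varepsilon m}+e^{-\varepsilon^2m/128}\big).$$
This tends to zero when $K$ is sufficiently large. $\square$

**Lemma III.3.** *On $\mathcal E$, suppose that iterations $0,\dots,b$ are regular for $x$. Let $J$ be a set of at most $Mk$ indices outside $S\cup T_b$. There is a valid plan of length $b$ that uses $J$ and the pattern of $x$, and for which*

- *$V=U_b$ and $\widehat T_b=T_b$;*
- *the sets $X_q$ are the sets $\Theta_q\setminus S$ of the exceptional iterations $q<b$.*

*Proof.* We have $b\le t_b\le m$. Let $O$ be the set of ordinary iterations before $b$. Lemma III.1(ii) gives $|O|\le k$. For $q\in O$, obtain $\lambda_q$ by rounding $\theta_q\le2$ down to $\eta\mathbb Z$. Define the sets $X_q$ as stated.

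Let $g_q$ be the normalization of $P_{T_q}^\perp Az(U_q)$. By (8), the unnormalized vector lies within $2k^{3/2}\eta$ of $h_q/\|x_{U_q}\|_\infty$. The latter has norm at least $\sqrt\varepsilon$, by (5). Consequently, for all $j$,
$$\Big|\langle a_j,g_q\rangle-\frac{(r_q)_j}{\|h_q\|}\Big|\le\frac{8k^{3/2}\eta}{\sqrt\varepsilon}\le(n-1)\eta. \tag{12}$$

Put an index $j\notin S\cup J\cup\bigcup_qX_q$ into $B$ if some $q\in O$ satisfies
$$j\notin T_q\quad\text{and}\quad\big||\langle a_j,g_q\rangle|-\lambda_q\big|\le n\eta.$$
Take such a $q$ as its test time. Give every index that is not free its actual entry time in the run, or $\infty$ if it lies outside $T_b$.

Let $q\in O$, and let $j\notin T_q$ be free. If $j\in\Theta_q$, then (12) gives $|\langle a_j,g_q\rangle|\ge\lambda_q-n\eta$. Since $j\notin B$, this magnitude exceeds $\lambda_q$. If $j\notin\Theta_q$, the magnitude is at most $\lambda_q+n\eta$, and hence is less than $\lambda_q$. No free index enters at an exceptional iteration.

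Induction now gives $\widehat T_q=T_q$ for $q\le b$ and $\widehat h_q=g_q$ for $q<b$. The tests (9) hold by construction. The tests (10) follow from (12) and the definition of an exceptional iteration, since $\sqrt m\,n\eta\le n^{-3}$. $\square$

## IV. Measurement bounds

### A. Main result for DOMP

**Theorem IV.1.** *For each $\zeta\in(0,1)$ there are constants $\gamma_0,K>0$ with the following property. Let $k\to\infty$, $n\ge k^3$ and $\gamma=\gamma(k)\in(0,1]$. Let $A$ be an $m\times n$ Gaussian matrix, and let the measurements be noiseless.*

*(i) Suppose $\gamma\le\gamma_0$ and $m\le(1-\zeta)m^*$. With probability tending to one, there is a $k$-sparse vector on which DOMP stops without having selected the whole support.*

*(ii) Suppose $\max\{(1+\zeta)m^*,Kk\ln n\}\le m\le n$. With probability tending to one, DOMP reconstructs every $k$-sparse vector.*

Elementary estimates in (4) give
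$$\min\Big\{k^2,\frac{\sqrt2\,k\sqrt\ell}{\gamma}\Big\}\le m^*\le\frac{2k\sqrt\ell}{\gamma},\qquad m^*\ge\frac{2k\sqrt\ell}{\gamma}-\frac{\ell}{\gamma^2}. \tag{13}$$
For the upper bound, take $s=\lceil\gamma k/\sqrt\ell\rceil$. The lower bounds follow from the arithmetic–geometric mean inequality, using $s-1\ge s/2$ for $s\ge2$ in the first. Theorem IV.1 and (13) give the following corollary.

**Corollary IV.2.** *In the setting of Theorem IV.1, assume $\ln n=o(k)$ and $m\le n$.*

*(a) If $\gamma\sqrt{\ln n}\to0$, then for every fixed $\zeta\in(0,1)$ the probability of reconstructing all $k$-sparse vectors tends to zero when $m\le(1-\zeta)m^*$, and to one when $m\ge(1+\zeta)m^*$. If also $\gamma k/\sqrt{\ln n}\to\infty$, then $m^*\sim2k\sqrt\ell/\gamma$.*

*(b) This probability tends to one for some choice of $m=O(k\ln n)$ if and only if $\gamma\sqrt{\ln n}$ is bounded away from zero.*

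**Remark IV.3.** Take $\gamma=k^{-1/2}$, $n=k^3$ and $m=\lfloor k^{3/2}\rfloor$. The right side of (2) exceeds $0.38$, while $\delta_{ck}\to0$ in probability even for $c=\lfloor k^{1/3}\rfloor$. Yet Theorem IV.1(i) shows that DOMP fails. Thus (2) alone does not imply reconstruction, even when $c\to\infty$.

The vectors that cause failure have a very large dynamic range. They obstruct exact uniform reconstruction, and do not describe the random data in the experiments of [1].

### B. Proof of the main result

Both directions use the strictly increasing function
$$F(t)=\int_0^t\Big\lceil\frac{\gamma^2u}{2\ell}\Big\rceil du=\sum_{j\ge0}\Big(t-\frac{2j\ell}{\gamma^2}\Big)_+=\max_{s=1,2,\dots}\Big\{st-\frac{s(s-1)\ell}{\gamma^2}\Big\},\qquad t\ge0.$$
The last expression and (4) show that
$$F(m^*)=k^2. \tag{14}$$

One more lemma is needed. It shows that the unselected part of the data loses essentially only the fraction $t_p/m$ of its energy under projection, even though $T_p$ depends on the data. The idea is that earlier iterations see this part only through its sum with much larger entries.

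**Lemma IV.4.** *In the setting of Section III, suppose that $\mathcal E$ holds and no plan is bad. For every nonzero $k$-sparse $x$, every active iteration is regular.*

*Proof.* Let $p$ be active. All earlier iterations are then active, and by induction we may assume that they are regular. Let $b$ be the last $q<p$ with
$$\|x_{U_p}\|\le\rho\|x_{U_q}\|. \tag{15}$$
If no such $q$ exists, put $b=0$.

We first show that
$$t_p-t_b\le Mk. \tag{16}$$
This is clear for $p\le b+2$. Otherwise,
$$\|h_{b+1}\|\le2\|x_{U_{b+1}}\|\le2\|x_{U_p}\|/\rho,\qquad \|h_{p-1}\|\ge\sqrt\varepsilon\,\|x_{U_p}\|.$$
Lemma III.1(i) gives $t_{p-1}-t_{b+1}\le(4k/\varepsilon)\ln\big(4/(\varepsilon\rho^2)\big)$. Iterations $b$ and $p-1$ add at most $2k$ further indices, which proves (16).

**Case 1: no $q<p$ satisfies (15).** Then $t_p\le Mk$. The vector $x-x^{(p)}$ is $(M+1)k$-sparse and agrees with $x$ on $U_p$. On $\mathcal E$ we obtain $\|h_p\|^2\ge(1-\varepsilon)\|x_{U_p}\|^2$, which implies (5).

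**Case 2: (15) holds at $q=b$.** Apply Lemma III.3 with $J=T_p\setminus(T_b\cup S)$. Put
$$V=U_b,\qquad z=z(V),\qquad \mu=\sqrt{1-t_b/m}-\varepsilon/4\in(0,1).$$
Let $v$ be the restriction of $x-x^{(p)}$ to the complement of $T_b$. It is supported in $V\cup J$, agrees with $x$ on $U_p$, and satisfies $h_p=P_{T_b}^\perp Av$. Write $v=\alpha z+u$ with $u\perp z$. Since the plan is valid and not bad, (B2) fails. Therefore
$$\|h_p\|\ge\mu\|u\|.$$
It follows that
$$|\alpha|\,\|P_{T_b}^\perp Az\|\le\|h_p\|+2\|u\|\le3\|h_p\|/\mu.$$

Let $\bar x=x_V/\|x_V\|_\infty$, so that $\|\bar x\|\ge1$. Regularity of $b$, together with (8) and (15), gives
$$\|P_{T_b}^\perp Az\|\ge\tfrac12\sqrt\varepsilon\,\|\bar x\|,\qquad \|z_{U_p}\|\le2\rho\|\bar x\|.$$
Combining these estimates,
$$\|x_{U_p}\|\le\|u\|+|\alpha|\,\|z_{U_p}\|\le\Big(1+\frac{12\rho}{\sqrt\varepsilon}\Big)\frac{\|h_p\|}{\mu}=\Big(1+\frac\varepsilon4\Big)\frac{\|h_p\|}{\mu}.$$
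Finally,
$$\mu^2(1+\varepsilon/4)^{-2}\ge\mu^2-\varepsilon/2\ge1-t_b/m-\varepsilon\ge\kappa_p.$$
This proves (5). $\square$

***Proof of Theorem IV.1(ii).*** Choose $\varepsilon\in(0,1/10)$ with $(1-4\varepsilon)^2(1+\zeta)>1$, and take $K$ as in Section III. With probability tending to one, $\mathcal E$ holds and no plan is bad. Fix such a matrix and any nonzero $k$-sparse $x$.

By Lemma IV.4, each active iteration has a nonzero residual and adds an index. Let $p\ge1$ be the first iteration that is not active. Suppose, for a contradiction, that $t_p>(1-2\varepsilon)m$.

Apply Lemma III.3 with $b=p-1$ and $J=\emptyset$. Since (B1) fails, the exceptional iterations before $p$ select at most $\varepsilon m+k$ wrong indices. Let $W_q$ count the wrong indices selected in ordinary iterations before $q$. For $q\le p$,
$$t_q\le W_q+\varepsilon m+2k\le W_q+2\varepsilon m.$$
In particular, $W_p>(1-4\varepsilon)m$.

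The function $f$ is nondecreasing. Thus Lemma III.1(ii) gives, for each ordinary $q<p$,
$$ks_q\ge w_q\,f\big((1-3\varepsilon)m-W_q\big)\ge\int_{W_q}^{W_{q+1}}f\big((1-3\varepsilon)m-t\big)\,dt.$$
Summing and using $\sum_qs_q\le k$, we obtain
$$k^2\ge\int_{\varepsilon m}^{(1-3\varepsilon)m}f(t)\,dt\ge\int_0^{(1-4\varepsilon)m}f(t)\,dt=\frac{F\big((1-4\varepsilon)^2m\big)}{1-4\varepsilon}>F(m^*).$$
This contradicts (14).

Hence $t_p\le(1-2\varepsilon)m$. Since $p$ is not active, $S\subseteq T_p$. The columns of $A_{T_p}$ are independent, so $x$ is the unique least-squares solution. $\square$

***Proof of Theorem IV.1(i).*** Choose $\varepsilon\in(0,1/10)$ such that $\beta=(1-2\varepsilon)^{-2}$ satisfies $\beta(1-\zeta)<1$. Put $\gamma_0=\varepsilon/4$. By (13), $m^*/k\to\infty$, so $\beta(m+k)\le m^*$ for large $k$. We may assume that $A$ is generic.

We construct blocks for Lemma II.1. Given $T=T^{l-1}$ with $d=m-|T|\ge1$, let $z^l$ be the indicator of the set $U$ of the first
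$$s=s(d)=\Big\lceil\frac{\beta\gamma^2d}{2\ell}\Big\rceil$$
indices outside $T$. Stop the construction when $|T^l|\ge m$. Call a block *successful* if the first iteration on it selects $k$ indices.

As long as all previous blocks are successful, $d\le m-(l-1)k$. The total size of the blocks, including the current one, is then at most
$$\sum_{0\le j<m/k}s(m-jk)\le\frac1k\int_0^{m+k}s(t)\,dt=\frac{F(\beta(m+k))}{\beta k}\le\frac k\beta<k. \tag{17}$$

Fix a possible history of index sets leading to $T$, in which all previous blocks are successful. All residuals in this history lie in the span of $A_T$. Whether the history occurs is therefore determined by $A_T$ and the vectors $P_Ta_j$. Given the history and $A_T$, the vectors
$$\tilde a_j=\sqrt m\,P_T^\perp a_j\qquad(j\notin T)$$
are independent standard Gaussian vectors in a space of dimension $d$. Gaussian descriptions of projected columns also underlie the analysis of stagewise OMP in [12].

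Put $g=\sum_{i\in U}\tilde a_i$. Outside $T$, the first gradient for this block is proportional to the vector with entries $\langle\tilde a_j,g\rangle/\|g\|$. Given $g$, these entries are independent standard normal variables for $j\notin T\cup U$. For $j\in U$, they have law $N(\|g\|/s,\,1-1/s)$.

The vector $g/\sqrt s$ is standard Gaussian. By (1), with probability at least $1-2/n$, all the entries have magnitude at most $\sqrt{d/s}+4\sqrt{\ln n}$. The selection level is then at most
$$\gamma\big(\sqrt{d/s}+4\sqrt{\ln n}\big)\le(1-2\varepsilon)\sqrt{2\ell}+4\gamma\sqrt{2\ell}\le(1-\varepsilon)\sqrt{2\ell}.$$

There are at least $n/2$ indices outside $T\cup U$. For large $k$, each corresponding entry exceeds $(1-\varepsilon)\sqrt{2\ell}$ in magnitude with probability at least $(k/n)^{1-\varepsilon}$. The expected number that do so is at least $4k$. By Chernoff's bound, at least $k$ do so with probability at least $1-e^{-k}$. Thus the block is successful with conditional probability at least $1-2/n-e^{-k}$.

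By (17), fewer than $k$ blocks need to be considered. All are therefore successful with probability tending to one. The construction then ends with $m\le|T^N|<m+k$, and the blocks use at most $k-1$ indices.

Choose $i$ outside $T^N$ and outside all block supports. Apply Lemma II.1 with $v$ the $i$th coordinate vector. The resulting $x$ is $k$-sparse and has $x_i\ne0$. DOMP reaches $T^N$, whose columns span $\mathbb R^m$, and stops there without having selected $i$. $\square$

### C. General restricted isometry matrices

We now show that other generic matrices also pay for a small $\gamma$, as long as the run must stay within the order of the RIP.

**Theorem IV.5.** *Let $A$ be generic, with $n\ge30km$. Let $t\ge k$ be an integer such that $\delta_{t+2k}\le1/2$. If DOMP reconstructs every $k$-sparse vector from noiseless measurements while selecting at most $t$ indices, then*
$$t\ge\frac{k^2}{82\,(1+\gamma^2m)\ln n}. \tag{18}$$
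*In particular, $m\ge\min\big\{k^2/(164\ln n),\ k/(13\gamma\sqrt{\ln n})\big\}$.*

*Proof.* The RIP assumption gives $t+2k\le m$. Put $s=\lfloor40(1+\gamma^2m)\ln n\rfloor+1$. If $s>k$, then (18) follows from $t\ge k$. So let $s\le k$.

We claim that every $T$ with $|T|\le t$ admits a block with $s$ nonzero entries on which the first iteration selects $k$ indices. Let $D$ be the matrix with columns $P_T^\perp a_j$, $j\notin T$. It has $n'\ge km$ columns. By the RIP, their squared norms lie in $[1/2,3/2]$, and every submatrix with $s$ columns has squared operator norm at most $3/2$. Since $D$ has rank at most $m$,
$$\|D^TD\|_F^2\ge\frac{(\operatorname{tr}D^TD)^2}{m}\ge\frac{n'^2}{4m}. \tag{19}$$

Choose $z$ with a uniformly random support of size $s$ and independent uniform signs. Put $r=D^TDz$. Then
$$\mathbb E\|r\|^2=\frac{s}{n'}\|D^TD\|_F^2\ge\frac{sn'}{4m}.$$
Given the support, each $r_j$ is a sum of random signs whose squared coefficients total at most $9/4$. The subgaussian moment bound gives $\mathbb E\,e^{r_j^2/9}\le\sqrt2$. By Jensen's inequality,
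$$\mathbb E\|r\|_\infty^2\le9\ln(\sqrt2\,n)\le10\ln n.$$

If fewer than $k$ entries of $r$ have magnitude at least $\gamma\|r\|_\infty$, then
$$\|r\|^2\le(k+\gamma^2n')\|r\|_\infty^2\le\frac{n'}m(1+\gamma^2m)\|r\|_\infty^2.$$
If this held for every $z$, taking expectations would give $s\le40(1+\gamma^2m)\ln n$. That is false, so the claim follows.

Use the claim to choose $\lfloor k/s\rfloor$ successive blocks. After the $l$th choice, Lemma II.1 with $v=0$ gives a $k$-sparse vector that is not reconstructed before DOMP reaches $T^l$. The hypothesis forces $|T^l|\le t$, so the next block can be chosen. Every block adds at least $k$ indices. Hence
$$t\ge k\lfloor k/s\rfloor\ge\frac{k^2}{2s},$$
and (18) follows from $s\le41(1+\gamma^2m)\ln n$. The last assertion follows from $t\le m$. $\square$

Condition (2) is costly when $\gamma$ is large, and (18) is costly when $\gamma$ is small. No intermediate value avoids both costs.

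**Corollary IV.6.** *Let $\gamma\in(0,1]$, let $c>2$ be an integer, and let $A$ be generic with $n\ge30km$. Suppose that (2) holds and that DOMP reconstructs every $k$-sparse vector from noiseless measurements without violating (3). Then*
$$m\ge\frac{k^{3/2}}{28\sqrt{\ln n}}.$$

*Proof.* Put $t=(c-2)k$. Condition (2) implies $\delta_{ck}<1/2$ and $\delta_{ck}^2<1/(\gamma^2k)$. By (19) with $T=\emptyset$, some column $a_j$ satisfies
$$\sum_{i\ne j}\langle a_i,a_j\rangle^2\ge\frac n{4m}-\frac94\ge\frac n{8m}.$$
The $t$ largest terms sum to at least $t/(8m)$. They also sum to at most $\delta_{t+1}^2\le\delta_{ck}^2$. Thus $\gamma^2t\le8m/k$. Since $k\le t\le m$, Theorem IV.5 gives
$$k^2\le82\,(t+\gamma^2tm)\ln n\le\frac{738\,m^2\ln n}{k}.$$
This proves the claim. $\square$

## V. Conclusions and future work

For noiseless Gaussian measurements with $n\ge k^3$ and $\ln n=o(k)$, DOMP reconstructs all $k$-sparse vectors at the usual rate $O(k\ln n)$ precisely down to $\gamma$ of order $1/\sqrt{\ln n}$. For asymptotically smaller $\gamma$, formula (4) gives the required number of measurements, including its leading constant. The weakening of the isometry condition in [1] at small $\gamma$ is paid for by a growing number of wrong indices. For generic matrices with $n\ge30km$, the two hypotheses of that theorem together require at least order $k^{3/2}/\sqrt{\ln n}$ measurements to cover all $k$-sparse vectors.

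We have not determined the sharp threshold when $\gamma\sqrt{\ln n}$ stays away from zero, or when $n<k^3$. Theorem IV.5 leaves open whether nongeneric matrices, or runs that exceed the order of the RIP on specially designed matrices, can do substantially better. The enhanced algorithm EDOMP of [1] prunes its iterates and is not covered by these results.

## References

[1] Y.-B. Zhao and Z.-Q. Luo, "Dynamic orthogonal matching pursuit for sparse data reconstruction," arXiv:2108.09892.

[2] T. Blumensath and M. E. Davies, "Stagewise weak gradient pursuits," *IEEE Trans. Signal Process.*, vol. 57, pp. 4333–4346, 2009.

[3] E. Hernández and D. Vera, "Greedy type algorithms for RIP matrices. A study of two selection rules," arXiv:1305.6954.

[4] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

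[6] A. Cohen, W. Dahmen and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," *Constr. Approx.*, vol. 45, 2017.

[7] Z. Xu, "The performance of orthogonal multi-matching pursuit under the restricted isometry property," *J. Comput. Math.*, vol. 33, pp. 495–516, 2015.

[8] J. Wang, S. Kwon, P. Li and B. Shim, "Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis," arXiv:1304.0941.

[9] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853.

[11] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, 2008.

[12] D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

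[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, North-Holland, 2001.
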